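\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bC}{\mathbf{C}(\bar P)}

\title{Dispersion and Third Order Analysis of a Block Fading Channel with Causal CSIT under a Peak Codeword Power Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complex block fading Gaussian channel with i.i.d.\ gains of finite second moment, a fixed coherence length, and perfect channel state information (CSI) at both ends. Every codeword must meet an energy budget for every fading realization. At any fixed average error probability, we determine the maximal coding rate at codeword length $n$ up to $O(\log n/n)$. The resulting dispersion is the same for causal and non-causal CSI at the transmitter. Unless the magnitude of the gain is constant, it is strictly smaller than the constant in the upper bound of Deekshith, Shenoy and Sharma, so that bound must be corrected. If the fading law has no atom at the water-filling cutoff, we also obtain the third order term of the logarithm of the code size. It is $\frac12\log n$ with non-causal CSI and $(\frac12-\kappa)\log n$ with causal CSI, for an explicit $\kappa$, and one formula covers every intermediate lookahead. The remainder is bounded under a H\"older condition at the cutoff, which Rayleigh, Rician and Nakagami fading satisfy.
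\end{abstract}

\begin{IEEEkeywords}
Block fading, channel dispersion, third order asymptotics, causal channel state information, online water-filling.
\end{IEEEkeywords}

\section{Introduction}

A transmitter that knows the channel gain can save energy in deep fades and spend it when the channel is good. With CSI at the transmitter (CSIT) and at the receiver, water-filling in time achieves capacity \cite{gv}. A codeword of finite length, however, sees a random number of good blocks. If it has a hard energy budget, a fixed water level will either overspend or leave energy unused. A transmitter with causal CSIT must correct for this without knowing the gains still to come. This paper measures the effect on the maximal coding rate.

Deekshith, Shenoy and Sharma \cite{dss} studied this problem under the name \emph{peak codeword power} (\textbf{PP}) constraint. For error probability $\epsilon<1/2$ and any $\alpha\in(0,1)$, their Theorem 1 states that the maximal rate $R_p^*$ satisfies
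\begin{equation}\label{eq:old}
-c_\epsilon+\sqrt{V_{\rm BF}}\,\Phi^{-1}\Big(\frac{(1-\alpha)\epsilon}{2}\Big)+o(1)\le\sqrt n\,\big(R_p^*-\bC\big)\le\sqrt{V_{\rm BF}}\,\Phi^{-1}(\epsilon)+o(1).
\end{equation}
Here $\bC$ is the water-filling capacity, $c_\epsilon>0$, and $V_{\rm BF}$ is recalled in \eqref{eq:VBF}. The two sides do not match. Earlier, Deekshith and Sharma \cite{ds} gave non-matching bounds for real channels with finitely many fading states. For one channel use per block, the variance in their upper bound is the real analogue of the dispersion found below. We know of no matching achievability result with causal CSIT.

Several neighbouring problems are settled. Without fading, the second order term is given in \cite{ppv}, and the third order term is $\frac12\log n$ \cite{ppv,tt-awgn}. Polyanskiy and Verd\'u \cite{pv} found the dispersion when only the receiver knows the gains. Yang \emph{et al.}\ \cite{ycdp} treated quasi-static fading with CSIT under a long-term power constraint. Tomamichel and Tan \cite{tt-state} found the dispersion of discrete channels with state known at both ends and no cost constraint. Like them, we average a conditional normal approximation over the state. Kostina and Verd\'u \cite{kv} showed that a cost constraint enters the dispersion through a Lagrangian tilt of the information density. Li and Li \cite{ll} gave second order achievability bounds with a cost constraint and non-causal state at the encoder.

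Causal power control has also been studied with expected throughput as the objective \cite{nc}. In online resource allocation, regret of order $\log n$ is a known phenomenon, as are policies that keep re-spreading the remaining budget \cite{lueker,jasin,bray}. Our water level is a linearized policy of this kind. Those results concern expected rewards. They do not bound the performance of a code at a fixed error probability, where the energy profile may depend on the message.

Our contributions are as follows. All of them concern i.i.d.\ gains with finite second moment, a fixed coherence length and a fixed $\epsilon\in(0,1)$.
\begin{itemize}
\item We find the exact dispersion $V_*$ under the \textbf{PP} constraint. Unless the magnitude of the gain is constant, $V_*<V_{\rm BF}$. Our codes then exceed both sides of \eqref{eq:old}, so the upper bound there is not valid.
\item When the fading law has no atom at the cutoff, we find the third order term. Causality costs $\kappa\log n+o(\log n)$ nats, with $\kappa$ explicit, although it does not affect the capacity or the dispersion. Under a H\"older condition at the cutoff, we determine the logarithm of the maximal code size up to $O(1)$.
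\item The expansion holds uniformly over transmitters that see any number of blocks ahead.
\end{itemize}

Both bounds use one martingale of energy prices. In the lower bound it sets the water level, and a second feedback loop absorbs the energy fluctuations of the codeword. In the upper bound it defines the auxiliary channel. Martingale penalties are a standard way to enforce causality in stochastic control \cite{bss}, and we bring this idea into the meta-converse.

Section \ref{sec:model} describes the model. Section \ref{sec:pp} states and discusses the theorem, Section \ref{sec:num} evaluates it, and Section \ref{sec:conc} concludes. The proofs are in the appendices.

\section{Model and Notation}\label{sec:model}

\subsection{Channel Model}
A codeword occupies $B$ blocks of $n_c$ complex channel uses each, so $n=Bn_c$. We fix $n_c$ and let $B$ grow. In block $b\in[1:B]$,
\[
Y_b=H_bX_b+Z_b,\qquad X_b,Y_b,Z_b\in\mathbb{C}^{n_c}.
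\]
The noise entries are i.i.d.\ $\mathcal{CN}(0,\sigma_N^2)$. The gains $\bH=(H_1,\dots,H_B)$ are i.i.d., independent of the noise, and satisfy $0<\E|H_1|^2<\infty$. Put $\gamma_b=|H_b|^2/\sigma_N^2$.

For $\bar P>0$, the water level $\lambda$ solves $\E(\lambda-1/\gamma_1)^+=\bar P$. We call $\theta=1/\lambda$ the \emph{cutoff}. Let
\[
P_b^*=(\lambda-1/\gamma_b)^+,\qquad G_b^2=\gamma_bP_b^*,\qquad q=\Pb[\gamma_1>\theta]>0 .
\]
The capacity is $\bC=\E\log(1+G_1^2)$.

\subsection{Transmitter Model}
The message $m$ is uniform on $[1:M]$. With \emph{lookahead} $\ell\in[0:B-1]$, the input $X_b$ is a function of $m$ and $H_1,\dots,H_{\bar b}$, where $\bar b=\min\{b+\ell,B\}$. The causal model of \cite{dss} is $\ell=0$, and non-causal CSIT is $\ell=B-1$. The \textbf{PP} constraint is
\begin{equation}\label{eq:pp}
\sum_{b=1}^B|X_b|^2\le n\bar P\qquad\text{for every message and every fading realization.}
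\end{equation}
The decoder sees all the outputs and $\bH$. Independent randomization does not help, since it can be fixed at its best value. Let $M_\ell^*(n,\epsilon)$ be the largest $M$ for which average error probability at most $\epsilon$ is attainable. Thus $R_p^*=n^{-1}\log M_0^*(n,\epsilon)$.

Logarithms are natural, and we read \cite{dss} in nats. We write $|\cdot|$ for the Euclidean norm, $\Var$ for variance, and $\Phi$, $\phi$ for the standard normal distribution function and density. Finally,
\[
C(x)=\log(1+x),\qquad \cL(x)=\frac{x}{1+x},\qquad V(x)=\frac{x(2+x)}{(1+x)^2}.
\]

\section{Peak Power Constrained Transmitter}\label{sec:pp}

Define
\begin{equation}\label{eq:const}
\bar V=\E[V(G_1^2)],\qquad V_*=\bar V+n_c\Var\big[C(G_1^2)-\cL(G_1^2)\big],\qquad \kappa=\frac{n_c\Var[\cL(G_1^2)]}{2q}.
\end{equation}
The remainder depends on the mass of the fading law near the cutoff, through
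\[
\omega_t=\Pb\big[|\gamma_1-\theta|\le t^{-1/4}\big]^{1/4},\qquad \Omega_B=1+\sum_{t=1}^B\frac{\omega_t}{t}.
\]

\begin{thm}\label{thm:main}
For the model of Section \ref{sec:model} and every fixed $\epsilon\in(0,1)$, as $B\to\infty$,
\begin{equation}\label{eq:main}
\log M_\ell^*(n,\epsilon)=n\bC+\sqrt{nV_*}\,\Phi^{-1}(\epsilon)+\frac12\log n-\kappa\log\frac{B}{\ell+1}+O(\Omega_B),
\end{equation}
uniformly in $\ell\in[0:B-1]$. The remainder is
\begin{enumerate}
\item $O(\log n)$ in all cases;
\item $o(\log n)$ if $\Pb[\gamma_1=\theta]=0$;
\item $O(1)$ if $\Pb[|\gamma_1-\theta|\le x]=O(x^s)$ as $x\downarrow0$, for some $s>0$.
\end{enumerate}
In particular, in case 3),
\[
R_p^*=\bC+\sqrt{\frac{V_*}{n}}\,\Phi^{-1}(\epsilon)+\Big(\frac12-\kappa\Big)\frac{\log n}{n}+O\Big(\frac1n\Big).
\]
\end{thm}
\begin{proof}
See Appendices \ref{app:pre}--\ref{app:ub}.
\end{proof}

\subsection{Discussion of Results}

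\emph{Comparison with \eqref{eq:old}.} Abbreviate $C=C(G_1^2)$ and $\cL=\cL(G_1^2)$. The constant in \cite{dss} is
\begin{equation}\label{eq:VBF}
V_{\rm BF}=\bar V+n_c\Var[C]+\Var[\cL].
\end{equation}
Both $C-\cL$ and $\cL$ are nondecreasing in $G_1^2$, so their covariance is nonnegative. Hence
\[
V_{\rm BF}-V_*=(n_c+1)\Var[\cL]+2n_c\operatorname{Cov}(C-\cL,\cL)\ge(n_c+1)\Var[\cL].
\]
This is positive unless $|H_1|$ is constant. For $\epsilon<1/2$, the rate \eqref{eq:main} then exceeds the upper bound in \eqref{eq:old}. The faulty step is in Lemma 5 of \cite{dss}. There, two partial sums are coupled with independent Gaussian sums, although both depend on the same gains and are negatively correlated.

The form of $V_*$ has a simple interpretation. A block with a good gain supplies $C$ nats per channel use. It also consumes power $P_1^*$, which would have earned $\theta P_1^*=\cL$ nats elsewhere. Only the net amount $C-\cL$ contributes to the fluctuation.

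\emph{The cost of causality.} In case 3), non-causal CSIT is worth $\kappa\log n+O(1)$ nats more than causal CSIT. A lookahead of about $B^s$ blocks, $0<s<1$, recovers the fraction $s$ of this amount. Heuristically, when $t\ll B$ blocks remain, the causal water level is off by an amount of variance $\Var[P_1^*]/(q^2t)$. This costs $\kappa/t$ nats in that block. For constant $|H_1|$ we have $\kappa=0$, and \eqref{eq:main} reduces to the known Gaussian expansion \cite{ppv,tt-awgn}.

\emph{The condition at the cutoff.} Case 3) holds if $\gamma_1$ has a density bounded near $\theta$, or if $\gamma_1$ takes finitely many values, none equal to $\theta$. For an arbitrary fading law it holds for Lebesgue almost every $\bar P$. Indeed, the distribution function of $\gamma_1$ is differentiable almost everywhere, and the locally Lipschitz map $\theta\mapsto\bar P$ sends null sets to null sets.

\section{Numerical Examples}\label{sec:num}

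\subsection{Rayleigh Fading}
Let $x=\theta/\E\gamma_1$, let $E_1,E_2$ be the exponential integrals, and let $F(x)=\int_x^\infty s^{-1}e^{-s}\log(s/x)\,ds$. Then $q=e^{-x}$, $\bar P\,\E\gamma_1=E_2(x)/x$, and
\begin{gather*}
\E C=E_1(x),\qquad \E C^2=2F(x),\qquad \E[C\cL]=E_1(x)-xF(x),\\
\E\cL=E_2(x),\qquad \E\cL^2=e^{-x}-2xE_1(x)+xE_2(x),\qquad \bar V=2\E\cL-\E\cL^2 .
\end{gather*}
For $n_c=10$ these formulas give the following values.
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
$x$ & $\bar P\,\E\gamma_1$ & $\bC$ & $V_{\rm BF}$ & $V_*$ & $\kappa$\\\hline
$1$ & $-8.3$ dB & $0.22$ & $1.75$ & $0.47$ & $0.76$\\
$0.1$ & $8.6$ dB & $1.82$ & $11.94$ & $7.06$ & $0.50$
\end{tabular}
\end{center}
In the first row, $V_{\rm BF}$ overstates the dispersion by a factor of $3.7$, and the causal third order coefficient $\frac12-\kappa$ is negative.

\subsection{On--Off Fading}
Let $\gamma_1=\gamma_0>0$ with probability $q$ and $\gamma_1=0$ otherwise. Case 3) applies. With $s=\gamma_0\bar P/q$,
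\[
V_*=qV(s)+n_cq(1-q)\big(C(s)-\cL(s)\big)^2,\qquad \kappa=\tfrac12n_c(1-q)\cL(s)^2 .
\]
As a consistency check, spreading the budget over $k$ active blocks gives total capacity $n_ck\,C(\gamma_0B\bar P/k)$. Its derivative at $k=qB$ is $n_c(C(s)-\cL(s))$, and $k$ has variance $Bq(1-q)$. This reproduces the second term of $nV_*$.

\section{Conclusion}\label{sec:conc}

We determined the dispersion of the i.i.d.\ block fading channel with CSIT under the peak codeword power constraint. When the fading law has no atom at the cutoff, we also determined the third order term and its dependence on the lookahead. We have not identified the third order coefficient when such an atom is present, nor the constant term. The average power and energy harvesting constraints of \cite{dss} are outside the scope of this paper.

\appendices

\section{Proof of Theorem \ref{thm:main}: Reduction and Preliminaries}\label{app:pre}

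\subsection{Conventions and Reduction}
Put $t_b=B-b+1$. The symbols $K$ (large) and $c$ (small) denote positive constants that may change from line to line, and $X\lesssim Y$ means $X\le KY$. Constants may depend on the fading law, $\sigma_N$, $\bar P$, $n_c$, and on $p$ and $a_0$ below. They never depend on $B$, $\ell$ or the code. We assume that $B$ exceeds such a constant.

We write $\|\cdot\|_p$ for the $L^p$ norm and $O_{L^p}(x)$ for a random variable with $\|\cdot\|_p\lesssim x$. A bound with a generic $p$ is asserted for every fixed $p<\infty$.

Besides the Berry--Esseen and Hoeffding inequalities, we use two standard results.
\begin{itemize}
\item \emph{Burkholder's inequality} \cite{hh}. For martingale differences $\Delta_j$ and $p\ge2$,
\[
\Big\|\max_k\Big|\sum_{j\le k}\Delta_j\Big|\Big\|_p\le K_p\Big(\sum_j\|\Delta_j\|_p^2\Big)^{1/2}.
\]
\item \emph{The Kolmogorov--Rogozin inequality} \cite{petrov}. Let $\mathcal Q(U;h)=\sup_x\Pb[x\le U\le x+h]$. For independent $U_i$ and $h>0$, with an absolute constant $K$,
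\[
\mathcal Q\Big(\sum_iU_i;h\Big)\le K\Big(\sum_i\big(1-\mathcal Q(U_i;h)\big)\Big)^{-1/2}.
\]
\end{itemize}

Let $\epsilon_\ell^*(n,M)$ be the infimum of the average error probability over codes with $M$ messages. Set
\[
a=\log M-n\bC-\frac12\log n+\kappa\log\frac B{\ell+1}.
\]

\begin{prop}\label{prop}
Fix $a_0>0$. If $|a|\le a_0\sqrt n$, then $\big|\epsilon_\ell^*(n,M)-\Phi(a/\sqrt{nV_*})\big|\lesssim\Omega_B/\sqrt n$.
\end{prop}

Theorem \ref{thm:main} follows from this. The three bounds on $\Omega_B$ are immediate from its definition. The function $\epsilon_\ell^*$ is nondecreasing in $M$, since the worst message can be discarded. Apply the proposition with $a=\sqrt{nV_*}\,\Phi^{-1}(\epsilon)\pm K'\Omega_B$, up to rounding $M$. For a large constant $K'$, the two error probabilities lie strictly on opposite sides of $\epsilon$.

The two halves of Proposition \ref{prop} are proved in Appendices \ref{app:lb} and \ref{app:ub}. After rotating and scaling the output, we may take $Y_b=\sqrt{\gamma_b}X_b+Z_b$ with $\mathcal{CN}(0,1)$ noise entries.

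\subsection{Prices and Information Densities}
For a \emph{price} $u>0$, define
\[
P(u,\gamma)=\Big(\frac1u-\frac1\gamma\Big)^+,\quad g(u,\gamma)=C(\gamma P(u,\gamma))-uP(u,\gamma),\quad \psi(u,\gamma)=\min\Big\{\gamma,\frac{u^2}{\gamma}\Big\},
\]
all equal to zero at $\gamma=0$. Note that $uP=\cL(\gamma P)$, $\psi=\gamma/(1+\gamma P)^2$ and $\partial_ug=-P$.

Fix $\delta\in(0,\theta/8)$ with $\Pb[\theta+5\delta\le\gamma_1\le1/\delta]>0$, and let $I=[\theta-4\delta,\theta+4\delta]$. Call block $b$ \emph{good} if $b\le B/2$ and $\theta+5\delta\le\gamma_b\le1/\delta$. Let $\cG$ be the event that at least $c_0B$ blocks are good. For a small constant $c_0$, $\Pb[\cG^c]\le e^{-cB}$.

On $I$, the functions $P$ and $\psi$ are bounded and Lipschitz in $u$, uniformly in $\gamma$, and $P\le2\lambda$. In good blocks, $P\ge c$. Also $0\le g(u,\gamma_1)\le\log(1+2\lambda\gamma_1)$, which has all moments.

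Let $\xi_b=P_b^*-\bar P$. Then $\E\xi_b=0$, $|\xi_b|\le\lambda$ and $\E\xi_b^2=\lambda^2\Var[\cL(G_1^2)]$. For $\theta+d\in I$, treating $|\gamma_b-\theta|>|d|$ and its complement separately gives
\begin{equation}\label{eq:Pexp}
P(\theta+d,\gamma_b)-P_b^*=-\lambda^2d\,\one\{\gamma_b>\theta\}+O\big(d^2+|d|\one\{|\gamma_b-\theta|\le|d|\}\big).
\end{equation}
Integrating in $d$,
\begin{equation}\label{eq:gexp}
g(\theta+d,\gamma_b)-g(\theta,\gamma_b)+\bar Pd=-d\xi_b+\frac{\lambda^2d^2}2\one\{\gamma_b>\theta\}+O\big(|d|^3+d^2\one\{|\gamma_b-\theta|\le|d|\}\big).
\end{equation}

For $u\in I^B$, let $Q_u$ be the output density with independent $\mathcal{CN}(0,1+\gamma_bP(u_b,\gamma_b))$ entries in block $b$. The log-likelihood ratio of the channel against $Q_u$ is $i_u(x;y)=\sum_bi_{u,b}(x_b;y_b)$, where
\[
i_{u,b}(x_b;y_b)=n_cC(\gamma_bP(u_b,\gamma_b))-|y_b-\sqrt{\gamma_b}x_b|^2+\frac{|y_b|^2}{1+\gamma_bP(u_b,\gamma_b)} .
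\]
For an input $x$, write $e_b=|x_b|^2$.

\begin{lem}\label{lem:normal}
Given $\bH$ and the input $x$, the terms $i_{u,b}(x_b;Y_b)$ are independent, with means and variances
\[
n_cg(u_b,\gamma_b)+\min\{u_b,\gamma_b\}e_b\qquad\text{and}\qquad n_cu_b^2P(u_b,\gamma_b)^2+2e_b\psi(u_b,\gamma_b).
\]
If a sum of these terms has variance $v>0$, its distribution function is uniformly within $2/\sqrt v$ of the normal one with the same mean and variance.
\end{lem}
\begin{proof}
Write $P=P(u_b,\gamma_b)$. Substituting for $Y_b$ gives the stated mean plus
\[
-u_bP\,(|Z_b|^2-n_c)+\frac{2\sqrt{\gamma_b}\operatorname{Re}\langle x_b,Z_b\rangle}{1+\gamma_bP},
\]
from which the variance follows. A centered sum therefore has the form $F=\sum_i[\mathsf a_i(U_i^2-1)+\mathsf b_iU_i]$, with independent standard normal $U_i$ and $|\mathsf a_i|\le1/2$.

We use Stein's method as in \cite{np}. Gaussian integration by parts gives $\E[Fh(F)]=\E[Th'(F)]$ for Lipschitz $h$, where $T=\sum_i(\mathsf a_iU_i+\mathsf b_i)(2\mathsf a_iU_i+\mathsf b_i)$. We have $\E T=v$ and $\Var[T]=\sum_i(8\mathsf a_i^4+9\mathsf a_i^2\mathsf b_i^2)\le9v/4$. The bounded solution of $h'(y)-yh(y)=\one\{y\le x\}-\Phi(x)$ satisfies $|h'|\le1$ \cite{cgs}. Evaluating this equation at $F/\sqrt v$ bounds the distance by $\E|1-T/v|\le3/(2\sqrt v)$.
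\end{proof}

Define
\begin{align*}
S_b&=n_c\big[g(\theta,\gamma_b)-\E g(\theta,\gamma_1)\big],\qquad S=\sum_bS_b,\qquad D_b=\sum_{k<b}(n_c\bar P-e_k),\\
\Gamma(u)&=n_c\sum_b\big[g(u_b,\gamma_b)-g(\theta,\gamma_b)+\bar P(u_b-\theta)\big],\\
\mu(u,x)&=\sum_b\big[n_cg(u_b,\gamma_b)+u_be_b\big].
\end{align*}
Thus $D_b$ is the energy saved before block $b$, and \eqref{eq:pp} says that $D_{B+1}\ge0$. By Lemma \ref{lem:normal}, $\mu(u,x)$ is an upper bound on the mean of $i_u(x;Y)$. Since $\bC=\E g(\theta,\gamma_1)+\theta\bar P$, summation by parts gives
\begin{equation}\label{eq:abel}
\mu(u,x)=n\bC+S+\Gamma(u)+\sum_{b=2}^BD_b(u_b-u_{b-1})-u_BD_{B+1}.
\end{equation}

Let $v(u,x)$ be the variance of $i_u(x;Y)$. Let $v(u)=n_c\sum_bV(\gamma_bP(u_b,\gamma_b))$, which is its value when $e_b=n_cP(u_b,\gamma_b)$ for all $b$. On $\cG$, the good blocks alone contribute at least $cn$ to either quantity. The Lipschitz bounds give
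\begin{equation}\label{eq:v}
|v(u)-n\bar V|\lesssim\Big|\sum_b\big(V(G_b^2)-\bar V\big)\Big|+\sum_b|u_b-\theta|,
\end{equation}
and the first term is $O_{L^p}(\sqrt n)$.

Finally, put $f(y)=\Phi(y/\sqrt{n\bar V})$. Its $k$th derivative is $O(n^{-k/2})$ for $k\le3$. Differentiating $\Phi(y/\sqrt v)$ in $v$ shows that
\begin{equation}\label{eq:fv}
|\Phi(y/\sqrt v)-f(y)|\lesssim|v-n\bar V|/n\qquad\text{for }v\ge cn .
\end{equation}
We have $\Var[S]+n\bar V=nV_*$. Adding an independent $\mathcal N(0,n_c\bar V)$ variable to each $S_b$ and applying the Berry--Esseen theorem gives
\begin{equation}\label{eq:BE}
\E f(a-S)=\Phi\big(a/\sqrt{nV_*}\big)+O(n^{-1/2}).
\end{equation}

\subsection{Two Auxiliary Estimates}

\begin{lem}\label{lem:avg}
Let $\tau$ be a fixed bounded function with $\E\tau(\gamma_1)=0$, and let $s>3/4$. Let $F_1,\dots,F_b$ be random variables, depending on the gains in any way, with $\|F_k\|_p\lesssim t_k^{-s}$ and $\|F_{k+1}-F_k\|_p\lesssim t_k^{-s-1/2}$. Then
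\[
\Big\|\sum_{k\le b}F_k\tau(\gamma_k)\Big\|_p\lesssim t_b^{3/4-s}.
\]
\end{lem}
\begin{proof}
Group the indices by the value $i=\lfloor\sqrt{t_k}\rfloor$. A group has at most $2i+1$ members, so the partial sums of $\tau(\gamma_k)$ within it are $O_{L^p}(\sqrt i)$. By summation by parts and H\"older's inequality, the group contributes $O_{L^p}\big(\sqrt i\,(i^{-2s}+i\cdot i^{-2s-1})\big)$. Sum over $i\ge\lfloor\sqrt{t_b}\rfloor$.
\end{proof}

\begin{lem}\label{lem:stein}
Let $\zeta_0=\E[\xi_1S_1]\,(a-S)/(n\bar V)$. Then $\|\zeta_0\|_p\lesssim n^{-1/2}$. If $H_j$ is independent of $(F,(H_i)_{i\ne j})$ and $F$ is integrable, then
\[
\big|\E[f'(a-S)F(\xi_j-\zeta_0)]\big|\lesssim n^{-3/2}\E|F| .
\]
\end{lem}
\begin{proof}
The first claim follows from $|a|\le a_0\sqrt n$ and Burkholder's inequality. Put $S'=S-S_j$. Then
\[
f'(a-S)=f'(a-S')-S_jf''(a-S')+O(n^{-3/2}S_j^2).
\]
By independence,
\[
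\E[f'(a-S)F\xi_j]=-\E[\xi_1S_1]\,\E[f''(a-S')F]+O(n^{-3/2}\E|F|).
\]
Replacing $S'$ by $S$ on the right changes it by the same order. Now use $f''(y)=-yf'(y)/(n\bar V)$.
\end{proof}

\subsection{The Price Martingale}
The transmitter knows $H_j$ during exactly $w_j=\min\{B,B-j+1+\ell\}$ blocks. The sequence $w_j$ equals $B$ for $j\le\ell+1$ and then falls in unit steps to $\ell+1$. We have $w_{\bar b}\ge t_b$, and $w_{b+\ell}=t_b$ for $b\le B-\ell$. Moreover,
\begin{gather}
\sum_{j\le k}w_j^{-s}\lesssim w_k^{1-s}\quad(s=2,3),\qquad h_b:=\sum_{j\le\bar b}\frac1{w_j}\le2+\log\frac B{t_b},\label{eq:w}\\
\sum_{j=1}^B\frac1{w_j}=\log\frac B{\ell+1}+O(1).\label{eq:wsum}
\end{gather}
Spread the excess power $\xi_j$ evenly over these $w_j$ blocks, by setting
\[
W_k=\sum_{j\le k}\frac{\xi_j}{w_j},\qquad\Lambda_b=W_{\bar b}.
\]
Then $\sum_b\Lambda_b=\sum_b\xi_b$. Burkholder's inequality gives $\|\max_{i\le k}|W_i|\|_p\lesssim w_k^{-1/2}$. Also $|\Lambda_{b+1}-\Lambda_b|\lesssim1/t_b$.

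From now on $\alpha=1/(q\lambda^2)$, so that $\kappa=n_c\alpha\E\xi_1^2/2$. Define
\[
\chi_j=\one\big\{\alpha(|W_{i-1}|+\lambda/w_i)\le\delta\text{ for all }i\le j\big\}.
\]
This is a function of $H_1,\dots,H_{j-1}$, and $|\alpha\sum_{j\le k}\chi_j\xi_j/w_j|\le\delta$ for all $k$.

Let $\zeta$ be any function of $\bH$ with $|\zeta|\le n^{-1/4}$ and $\|\zeta\|_p\lesssim n^{-1/2}$. The associated prices are
\begin{equation}\label{eq:price}
u_b=\theta+d_b,\qquad d_b=\alpha\sum_{j\le\bar b}\frac{\chi_j(\xi_j-\zeta)}{w_j}.
\end{equation}
By \eqref{eq:w}, $|d_b|\le2\delta$ for large $B$.

\begin{lem}\label{lem:price}
The prices \eqref{eq:price} satisfy the following.
\begin{enumerate}
\item $\|\max_{k\le b}|d_k|\|_p\lesssim t_b^{-1/2}$, and $d_b=\alpha(\Lambda_b-\zeta h_b)+O_{L^p}(t_b^{-2})$.
\item $\|\one\{|\gamma_b-\theta|\le|d_b|\}\|_4\lesssim\omega_{t_b}+t_b^{-1/2}$.
\item $\|\sum_{k\le b}d_k\xi_k\|_p\lesssim\log n$ for every $b$.
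\item $\Gamma(u)=-\kappa\log\frac B{\ell+1}+O_{L^1}(\Omega_B)$.
\end{enumerate}
\end{lem}
\begin{proof}
The maximal bound in 1) follows from Burkholder's inequality and $n^{-1/2}h_b\lesssim t_b^{-1/2}$. If $w_j\ge2\alpha\lambda/\delta$, then $\chi_j=0$ forces $\max_{i<j}|W_i|>\delta/(2\alpha)$. Markov's inequality therefore gives $\|1-\chi_j\|_p\lesssim w_j^{-2}$ for all $j$. With \eqref{eq:w}, this proves the rest of 1).

For 2), note that $\Pb[|d_b|>t_b^{-1/4}]\le t_b^2\,\E d_b^8\lesssim t_b^{-2}$.

For 3), expand
\[
\sum_{k\le b}\Lambda_k\xi_k=\sum_{k\le b}W_{k-1}\xi_k+\sum_{k\le b}\frac{\xi_k^2}{w_k}+\sum_j\frac{\xi_j}{w_j}\sum_{k\le b,\ j-\ell\le k<j}\xi_k .
\]
The first sum is a martingale sum and is $O_{L^p}(\sqrt{\log n})$. The second is $O(\log n)$. The third is a martingale sum whose squared $L^p$ norm is $\lesssim\ell\sum_jw_j^{-2}\lesssim1$. Since $\sum_kh_k^2\lesssim B$, we also have $\zeta\sum_{k\le b}h_k\xi_k=O_{L^p}(1)$. With 1), this proves 3). For $b=B$ it gives
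\begin{equation}\label{eq:lin}
\sum_bd_b\xi_b=\alpha(\Sigma_1+\Sigma_2)+O_{L^p}(1),\qquad\Sigma_1=\sum_jW_{j-1}\xi_j,\quad\Sigma_2=\sum_j\frac{\xi_j^2}{w_j}.
\end{equation}

For 4), part 1) gives $\|d_b^2-\alpha^2\Lambda_b^2\|_p\lesssim t_b^{-1/2}(n^{-1/2}h_b+t_b^{-2})$, and the sum of these bounds over $b$ is $O(1)$. Lemma \ref{lem:avg} with $F_b=\Lambda_b^2$ and $s=1$ gives $\sum_b\Lambda_b^2(\one\{\gamma_b>\theta\}-q)=O_{L^p}(1)$. Counting the blocks in which both $\xi_i$ and $\xi_j$ appear gives the identity
\[
\sum_b\Lambda_b^2=\sum_{i,j}\frac{w_{\max\{i,j\}}}{w_iw_j}\xi_i\xi_j=2\Sigma_1+\Sigma_2 .
\]
Hence
\begin{equation}\label{eq:quad}
\frac{\lambda^2}2\sum_bd_b^2\one\{\gamma_b>\theta\}=\frac\alpha2(2\Sigma_1+\Sigma_2)+O_{L^p}(1).
\end{equation}
By 1) and 2), the remainders in \eqref{eq:gexp} sum to $O_{L^1}(\Omega_B)$. When \eqref{eq:lin} and \eqref{eq:quad} are inserted, $\Sigma_1$ cancels, leaving $\Gamma(u)=-n_c\alpha\Sigma_2/2+O_{L^1}(\Omega_B)$. Finally, $\Sigma_2$ has bounded variance, and its mean is given by \eqref{eq:wsum}.
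\end{proof}

\section{Lower Bound on Rate with \textbf{PP} Constraint}\label{app:lb}

Use the prices \eqref{eq:price} with $\zeta=0$, and put $P_b=P(u_b,\gamma_b)$. The transmitter knows $P_b$ in block $b$. Let $\beta=\E(P_1^*)^2$.

\subsection{Codebook Generation}
For each message, independently, draw vectors $U_1,\dots,U_B\in\mathbb{C}^{n_c}$ with i.i.d.\ $\mathcal{CN}(0,1)$ entries, and reveal them to both ends. They determine a \emph{tentative codeword} $\tilde X$ recursively.

Start with $r_1=0$. Let $\hat r_b$ be $r_b$ clipped to $[-n_c\beta/(4\lambda),\,n_c\beta/(4\lambda)]$, and set
\begin{gather}
\eta_b=\frac{P_b\hat r_b}{n_c\beta},\qquad\tilde X_b=\sqrt{P_b(1-\eta_b)}\,U_b,\qquad e_b=|\tilde X_b|^2,\notag\\
r_{b+1}=r_b+\frac{e_b-n_c(P_b^*-\Lambda_b)+\hat r_b}{t_{b+1}}\qquad(b<B).\label{eq:rec}
\end{gather}
Note that $|\eta_b|\le1/2$. The planned energies $n_c(P_b^*-\Lambda_b)$ sum to exactly $n\bar P$, and $r_b$ tracks the overspending per remaining block. In this appendix, $e_b$ and $D_b$ refer to $\tilde X$.

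Given $\bH$, let $\Pi$ be the law with independent $\mathcal{CN}(0,P_b)$ entries in block $b$. Its output density is $Q_u$. The law of $\tilde X$ has a density $\rho$ with respect to $\Pi$. This density depends on $\tilde X$ only through the block energies, and
\begin{equation}\label{eq:rho}
\log\rho(\tilde X)=\sum_b\big[-n_c\log(1-\eta_b)-\eta_b|U_b|^2\big].
\end{equation}

\subsection{Power Control}
Block $b$ is \emph{cut} if $\sum_{k\le b}e_k>n\bar P$. The transmitter sends $0$ in cut blocks and $\tilde X_b$ in the others. This rule respects the lookahead and always satisfies \eqref{eq:pp}. The cut blocks form a final segment, whose length we denote by $N$.

Block $b$ is cut exactly when $D_{b+1}<-n_c\bar P(t_b-1)$. By Lemma \ref{lem:control} below and Markov's inequality, this has probability $\lesssim t_b^{-4}$. Consequently,
\begin{equation}\label{eq:cut}
\E N\lesssim1,\qquad\E\sum_{b\text{ cut}}\big[1+g(u_b,\gamma_b)+e_b\big]\lesssim1,\qquad\Pb[N>B/2]\lesssim1/n,
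\end{equation}
where the middle bound uses the Cauchy--Schwarz inequality.

\subsection{Decoding}
The receiver knows $\bH$, so it can compute the tentative codeword $x$ of every message, along with its $N$ and $D_{B+1}$. It chooses the message with the largest score
\begin{equation}\label{eq:score}
T(x,y)=\sum_{b\le B-N}i_{u,b}(x_b;y_b)-\log\rho(x)-\log(1+D_{B+1}^2)-2\log(1+N).
\end{equation}
If $N>B/2$, the score is $-\infty$. Ties count as errors.

\subsection{Analysis of the Error Probability}
Call a channel use \emph{useful} if it lies in a good block and its output has modulus in $[1,2]$. On $\cG$, at least $c_0n$ channel uses lie in good blocks. By \eqref{eq:pp}, at least $c_0n/2$ of them have input energy at most $2\bar P/c_0$. Given $\bH$ and the input, each of these is useful with probability at least $c$, independently. So there is a constant $c_1>0$ such that at least $c_1n$ channel uses are useful, except with probability $O(e^{-cn})$.

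Let $T=T(\tilde X,Y)$ be the score of the transmitted message, and let $\mathcal E$ be an independent unit exponential variable. We apply the union bound conditionally on $(\bH,\tilde X,Y)$, as in the random coding union bound of \cite{ppv}. By Lemma \ref{lem:comp} below and \eqref{eq:cut}, the ensemble error probability $\bar\epsilon$ satisfies
\begin{align*}
\bar\epsilon&\le\E\big[\min\{1,KMe^{-T}/n\};\ \cG,\ N\le B/2\big]+O(1/n)\\
&=\Pb\big[T\le\log(KM/n)+\mathcal E,\ \cG,\ N\le B/2\big]+O(1/n).
\end{align*}

Condition on $\bH$, $\tilde X$ and $\mathcal E$, and apply Lemma \ref{lem:normal} to the uncut blocks. Their total variance $v$ is at least $cn$ on $\cG\cap\{N\le B/2\}$. Put
\[
\nu_b=e_b-n_cP_b(1-\eta_b)=P_b(1-\eta_b)(|U_b|^2-n_c).
\]
Given $\bH$, these are martingale differences. We have
\[
v(u,\tilde X)=v(u)+2\sum_b\psi(u_b,\gamma_b)(\nu_b-n_cP_b\eta_b).
\]
Together with \eqref{eq:v}, \eqref{eq:cut} and Lemmas \ref{lem:price} and \ref{lem:control}, this gives $\E|v-n\bar V|\lesssim\sqrt n$.

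Since $e_b=0$ whenever $\gamma_b\le u_b$, the conditional mean of $T$ on $\{N\le B/2\}$ is
\[
\bar T=\mu(u,\tilde X)-\sum_{b\text{ cut}}\big[n_cg(u_b,\gamma_b)+u_be_b\big]-\log\rho(\tilde X)-\log(1+D_{B+1}^2)-2\log(1+N).
\]
We use this formula to define $\bar T$ everywhere. By \eqref{eq:abel}, \eqref{eq:cut} and Lemmas \ref{lem:price} and \ref{lem:control},
\[
\bar T=n\bC+S-\kappa\log\frac B{\ell+1}-\frac12\log n+\Xi-\Xi'+O_{L^1}(\Omega_B),
\]
where
\[
\Xi=\sum_{k=2}^{B-\ell}F_k\xi_{k+\ell},\qquad F_k=\frac{\alpha\chi_{k+\ell}D_k}{t_k},\qquad\Xi'=\log\rho(\tilde X)-\E[\log\rho(\tilde X)\mid\bH].
\]
Using \eqref{eq:fv} and $|f'|\lesssim n^{-1/2}$, we obtain
\[
\bar\epsilon\le\E f(a-S-\Xi+\Xi')+K\Omega_B/\sqrt n .
\]

The coefficient $F_k$ depends only on the $U_b$ and on $H_1,\dots,H_{k+\ell-1}$, and $\|F_k\|_2\lesssim t_k^{-1/2}$. Thus $\E\Xi^2\lesssim\log n$. Lemma \ref{lem:control} gives $\E\Xi'^2\lesssim\log^2n$. So the second order term in the Taylor expansion of $f$ at $a-S$ has mean $O(\log^2n/n)$.

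For the first order term, $\E[f'(a-S)\Xi']=0$ because $S$ is a function of $\bH$. Lemma \ref{lem:stein} gives
\[
|\E[f'(a-S)\Xi]|\lesssim\sum_k\big(n^{-1/2}\|\zeta_0\|_2+n^{-3/2}\big)\|F_k\|_2\lesssim n^{-1/2}.
\]
By \eqref{eq:BE}, $\bar\epsilon\le\Phi(a/\sqrt{nV_*})+K\Omega_B/\sqrt n$. Some realization of the codebook does at least as well. This proves one half of Proposition \ref{prop}. \hfill$\square$

\begin{lem}\label{lem:control}
The tentative codeword satisfies the following.
\begin{enumerate}
\item $\|e_b\|_p\lesssim1$, $\|\eta_b\|_p\lesssim t_b^{-1/2}$ and $\|D_b\|_p+\|D_{b+1}\|_p\lesssim\sqrt{t_b}$ for $b\in[1:B]$.
\item $\|\log\rho(\tilde X)\|_2\lesssim\log n$, and $\E[\log\rho(\tilde X)\mid\bH]=\frac12\log n+O_{L^1}(\Omega_B)$.
\end{enumerate}
\end{lem}
\begin{proof}
The bound on $e_b$ is immediate. Let $A_b=(P_b^*)^2/\beta$; these variables are i.i.d., bounded, and have mean one. The numerator in \eqref{eq:rec} is
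\[
\nu_b+(1-P_b^2/\beta)\hat r_b+n_c(P_b-P_b^*+\Lambda_b).
\]
By \eqref{eq:Pexp} and $\alpha\lambda^2=1/q$, it equals
\begin{equation}\label{eq:four}
\nu_b+(1-A_b)\hat r_b+n_c\Lambda_b\big(1-\one\{\gamma_b>\theta\}/q\big)+R_b,
\end{equation}
where
\begin{equation}\label{eq:R}
|R_b|\lesssim|d_b\hat r_b|+d_b^2+|d_b-\alpha\Lambda_b|+|d_b|\one\{|\gamma_b-\theta|\le|d_b|\}.
\end{equation}
In particular, $\|R_b\|_p\lesssim t_b^{-1/2}$ and $\|\hat r_{b+1}-\hat r_b\|_p\lesssim1/t_b$.

Write $r_b=r_b^{(0)}+r_b^{(1)}+r_b^{(2)}+r_b^{(3)}$, where the four parts are the sums over $k<b$ of the four terms of \eqref{eq:four}, each divided by $t_{k+1}$. Burkholder's inequality gives $\|r_b^{(0)}\|_p\lesssim t_b^{-1/2}$. Lemma \ref{lem:avg} with $s=3/2$ gives $\|r_b^{(2)}\|_p\lesssim t_b^{-3/4}$. The triangle inequality gives $\|r_b^{(3)}\|_p\lesssim t_b^{-1/2}$.

To bound $r_b^{(1)}$, suppose that $\|\hat r_k\|_p\lesssim t_k^{-s'}$ for all $k$, with $0\le s'\le1/2$. The variables $\hat r_k/t_{k+1}$ have increments $O_{L^p}(t_k^{-2})$, so Lemma \ref{lem:avg} applies with $s=1+s'$. It yields $\|r_b^{(1)}\|_p\lesssim t_b^{-s'-1/4}$. The hypothesis holds for $s'=0$ by clipping. It therefore holds for $s'=1/4$, and then for $s'=1/2$. We conclude that
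\[
\|r_b\|_p\lesssim t_b^{-1/2},\qquad\|r_b^{(1)}\|_p\lesssim t_b^{-3/4},\qquad\|r_b-\hat r_b\|_p\lesssim\|r_b^4\|_p\lesssim t_b^{-2}.
\]
This gives the bound on $\eta_b$.

By \eqref{eq:rec}, $t_{b+1}r_{b+1}-t_br_b=e_b-n_c(P_b^*-\Lambda_b)+\hat r_b-r_b$. Summing, and using $\sum_k(\xi_k-\Lambda_k)=0$, we get
\[
D_b=n_c\sum_{k\ge b}(\xi_k-\Lambda_k)-t_br_b-\sum_{k<b}(r_k-\hat r_k)=O_{L^p}(\sqrt{t_b}).
\]
Since $D_{b+1}=D_b+n_c\bar P-e_b$, part 1) follows.

For 2), rewrite \eqref{eq:rho} as
\[
\log\rho(\tilde X)=\sum_b\Big[\frac{n_c\eta_b^2}2+O(|\eta_b|^3)\Big]-\sum_b\eta_b(|U_b|^2-n_c).
\]
The last sum is a martingale sum given $\bH$. This proves the $L^2$ bound.

Now \eqref{eq:R} and Lemma \ref{lem:price} give the sharper estimate $\|R_b\|_2\lesssim t_b^{-1}+t_b^{-1/2}\omega_{t_b}$. Since $\omega_t$ is nonincreasing, the same bound holds for $\|r_b^{(3)}\|_2$. Therefore $\|\hat r_b-r_b^{(0)}\|_2\lesssim t_b^{-3/4}+t_b^{-1/2}\omega_{t_b}$, and
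\[
\frac{n_c\eta_b^2}2=\frac{A_b\,(r_b^{(0)})^2}{2n_c\beta}+O_{L^1}\Big(t_b^{-5/4}+\frac{\omega_{t_b}}{t_b}\Big).
\]
By orthogonality of the $\nu_k$ given $\bH$,
\[
\E\big[(r_b^{(0)})^2\mid\bH\big]=n_c\sum_{k<b}\frac{P_k^2\,\E[(1-\eta_k)^2\mid\bH]}{t_{k+1}^2}=n_c\beta\Big(\frac1{t_b}-\frac1B\Big)+O_{L^1}(t_b^{-3/2}).
\]
Here we used $P_k^2(1-\eta_k)^2=\beta A_k+O_{L^1}(t_k^{-1/2})$ and $\|\sum_{k<b}(A_k-1)t_{k+1}^{-2}\|_2\lesssim t_b^{-3/2}$. Hence
\[
\E[\log\rho(\tilde X)\mid\bH]=\frac12\sum_bA_b\Big(\frac1{t_b}-\frac1B\Big)+O_{L^1}(\Omega_B).
\]
The sum over $b$ has mean $\log B+O(1)$ and bounded variance, which proves 2).
\end{proof}

\begin{lem}\label{lem:comp}
Fix $\bH$ and an output $y$ with at least $c_1n$ useful channel uses. If $X'$ has law $\rho\,d\Pi$, then for every real $T_0$,
\[
\Pb[T(X',y)\ge T_0]\lesssim e^{-T_0}/n .
\]
\end{lem}
\begin{proof}
For $0\le j\le B/2$, let $\Pi_j$ have density $\exp\big(\sum_{b\le B-j}i_{u,b}(x_b;y_b)\big)$ with respect to $\Pi$. It is a probability measure, namely the posterior of $\Pi$ given the first $B-j$ output blocks. By \eqref{eq:score},
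\begin{equation}\label{eq:cm}
\Pb[T(X',y)\ge T_0]=\sum_{j\le B/2}\frac1{(1+j)^2}\,\E_{\Pi_j}\Big[\frac{e^{-T}\one\{T\ge T_0,\ N=j\}}{1+D_{B+1}^2}\Big].
\end{equation}

Under $\Pi_j$ the scalar entries $X_i$ are independent. At a useful channel use with gain $\gamma$ and power $P$,
\[
X_i\sim\mathcal{CN}\Big(\frac{\sqrt\gamma Py_i}{1+\gamma P},\frac P{1+\gamma P}\Big).
\]
The mean is bounded, and the variance lies in a fixed compact subset of $(0,\infty)$. So the density of $X_i$ lies between two positive constants on the disc $|x|\le2$. This has two consequences.

First, $\mathcal Q(|X_i|^2;1)\le1-c$ at each useful channel use. The Kolmogorov--Rogozin inequality gives $\mathcal Q(D_{B+1};1)\lesssim n^{-1/2}$, and hence $\E_{\Pi_j}[(1+D_{B+1}^2)^{-1}]\lesssim n^{-1/2}$.

Second, outside an event of $\Pi_j$-probability $O(e^{-cn})$, at least $cn$ useful channel uses have $1\le|X_i|\le2$. Condition on moduli $(|X_i|)_i$ with this property and with $N=j$. The moduli fix $\rho$ and $D_{B+1}$. The score is then a constant plus the sum of the independent terms $2\sqrt\gamma\operatorname{Re}(\bar y_iX_i)$ over the uncut channel uses.

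At each of the $cn$ selected channel uses, this term has amplitude at least $2\sqrt\theta$, and the phase of $X_i$ has a density bounded below. Its concentration function at width $\sqrt\theta$ is therefore at most $1-c$. By the Kolmogorov--Rogozin inequality, $T$ falls in any interval of length $\sqrt\theta$ with conditional probability $O(n^{-1/2})$. Summing over consecutive intervals, the conditional mean of $e^{-T}\one\{T\ge T_0\}$ is $O(e^{-T_0}n^{-1/2})$.

Each expectation in \eqref{eq:cm} is thus $\lesssim e^{-T_0}(n^{-1}+e^{-cn})$. Summing over $j$ completes the proof.
\end{proof}

\section{Upper Bound on Rate with \textbf{PP} Constraint}\label{app:ub}

Fix a code with $M$ messages and lookahead $\ell$ that satisfies \eqref{eq:pp}. Let $\epsilon'$ be its average error probability, and let $x(m)$ be the codeword of message $m$, which is a function of $\bH$.

\subsection{Choice of Auxiliary Channels}
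An auxiliary channel may depend on all of $\bH$. Use the prices $u$ of \eqref{eq:price} with
\[
\zeta=\zeta_0\one\{|\zeta_0|\le n^{-1/4}\},
\]
where $\zeta_0$ is as in Lemma \ref{lem:stein}. Then $\E|\zeta-\zeta_0|\le n^{1/2}\E|\zeta_0|^3\lesssim1/n$. The purpose of $\zeta$ is to cancel the correlation between the encoder's savings and $S$.

For $b\in[2:B]$, define two further price vectors by
\[
u_k^{b,\pm}=\begin{cases}u_k,&k<b,\\ u_{b-1}\pm\delta t_b^{-1/2},&k\ge b.\end{cases}
\]
Give $u$ the weight $1/2$ and each $u^{b,\pm}$ the weight $1/(4B)$. All these prices lie in $[\theta-3\delta,\theta+3\delta]$.

For message $m$, let $b_m$ be the first $b\in[2:B]$ with $|D_b|>n^{1/8}\sqrt{t_b}$. If there is none, put $b_m=B+1$ and assign $u^{(m)}=u$. Otherwise assign $u^{(m)}=u^{b_m,\pm}$, with the sign opposite to that of $D_{b_m}$. Let $\pi_m$ be the weight of the assigned vector.

\subsection{Meta-Converse Bound and Its Relaxation}
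On $\cG$, Lemma \ref{lem:cond} below bounds the conditional error probability in terms of $\mu(u^{(m)},x(m))-\log\pi_m$ and $v(u^{(m)})$. We estimate these two quantities.

For $2\le k\le B-\ell$, put
\[
F_k=\frac{\alpha\chi_{k+\ell}D_k\one\{k<b_m\}}{t_k},\qquad\Xi_m=\sum_{k=2}^{B-\ell}F_k(\xi_{k+\ell}-\zeta).
\]
Then $|F_k|\le\alpha n^{1/8}t_k^{-1/2}$. Moreover, $F_k$ is a function of $H_1,\dots,H_{k+\ell-1}$. This is the only place where the limit on the lookahead is used.

By \eqref{eq:abel} and $D_{B+1}\ge0$,
\[
\mu(u^{(m)},x(m))-\log\pi_m\le n\bC+S+\Xi_m+\begin{cases}\Gamma(u)+\log2,&b_m=B+1,\\ \Gamma^*+\log(4B)-\delta n^{1/8},&b_m\le B,\end{cases}
\]
where $\Gamma^*=\max_{b,\pm}|\Gamma(u^{b,\pm})|$.

Write $d'=d_{b-1}\pm\delta t_b^{-1/2}$. By \eqref{eq:gexp} and Lemma \ref{lem:price},
\[
|\Gamma(u^{b,\pm})|\lesssim\Big|\sum_{k<b}d_k\xi_k\Big|+\sum_{k<b}d_k^2+|d'|\Big|\sum_{k\ge b}\xi_k\Big|+t_bd'^2=O_{L^p}(\log n).
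\]
Taking $p=32$ gives $\|\Gamma^*\|_2\lesssim n^{1/32}\log n$. For $Y\ge0$ and $y>0$ we have $(Y-y)^+\le Y^2/y$. Hence
\[
\E\big(\Gamma^*+\log(4B)+\kappa\log B-\delta n^{1/8}\big)^+\lesssim n^{-1/16}\log^2n\lesssim1 .
\]
Combining this with part 4) of Lemma \ref{lem:price}, we find a random variable $R\ge0$ with $\E R\lesssim\Omega_B$ such that, for every $m$,
\begin{equation}\label{eq:mubound}
\mu(u^{(m)},x(m))-\log\pi_m\le n\bC+S-\kappa\log\frac B{\ell+1}+\Xi_m+R .
\end{equation}

Next,
\[
\sum_k|u_k^{(m)}-\theta|\le\sum_k\max_{i\le k}|d_i|+\delta\sqrt B .
\]
By \eqref{eq:v} and Lemma \ref{lem:price}, $\E|v(u^{(m)})-n\bar V|\lesssim\sqrt n$. Averaging Lemma \ref{lem:cond} over $\bH$ and using \eqref{eq:mubound}, we obtain
\begin{equation}\label{eq:relax}
\epsilon'\ge\frac1M\sum_m\E f(a-S-\Xi_m)-K\Omega_B/\sqrt n .
\end{equation}

\subsection{The Final Bound}
We have $\sum_k\|F_k\|_\infty\lesssim n^{5/8}$ and $\sum_k\|F_k\|_\infty^2\lesssim n^{1/4}\log n$. The terms $F_k\xi_{k+\ell}$ are martingale differences, and $\|\zeta\|_2\lesssim n^{-1/2}$. Hence $\E\Xi_m^2\lesssim n^{1/4}\log n$.

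By Lemma \ref{lem:stein},
\[
|\E[f'(a-S)\Xi_m]|\lesssim\big(n^{-3/2}+n^{-1/2}\E|\zeta-\zeta_0|\big)\sum_k\|F_k\|_\infty\lesssim n^{-7/8}.
\]
Taylor's theorem now gives $\E f(a-S-\Xi_m)=\E f(a-S)+O(n^{-3/4}\log n)$, uniformly in $m$ and in the code. With \eqref{eq:relax} and \eqref{eq:BE},
\[
\epsilon'\ge\Phi\big(a/\sqrt{nV_*}\big)-K\Omega_B/\sqrt n .
\]
This proves the other half of Proposition \ref{prop}, and hence Theorem \ref{thm:main}. \hfill$\square$

The remaining lemma deals with the dependence of the variance $v(u,x)$ on the codeword. It uses a mixture of output laws over a grid with summable weights, a device taken from \cite{tt-third}.

\begin{lem}\label{lem:cond}
Fix a realization of $\bH$ in $\cG$. Take a finite family of price vectors in $[\theta-3\delta,\theta+3\delta]^B$, with positive weights summing to at most one. Assign to each message $m$ a member $u^{(m)}$, with weight $\pi_m$. Then the conditional error probability is at least
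\[
\frac1M\sum_m\Big[f\Big(\log\frac{M\pi_m}{\sqrt n}-\mu(u^{(m)},x(m))\Big)-\frac{K|v(u^{(m)})-n\bar V|}n\Big]-\frac K{\sqrt n}.
\]
\end{lem}
\begin{proof}
For a member $u$ of the family, with weight $\pi$, and an integer $j$, put
\[
u_b^{[j]}=u_b+j\psi(u_b,\gamma_b)/\sqrt n .
\]
Let $Q$ be the sum of $\frac13\pi2^{-|j|}Q_{u^{[j]}}$ over all members and all $j$ with $u^{[j]}\in I^B$. Its total mass is at most one.

Let $p(y|x)$ be the channel density. The decoding regions are disjoint, so the probability that decoding is correct and $p(Y|X)\le Mn^{-1/2}Q(Y)$ is at most $n^{-1/2}$. This gives the usual relaxation of the meta-converse \cite{ppv}: the error probability is at least
\begin{equation}\label{eq:meta}
\frac1M\sum_m\Pb\Big[\log\frac{p(Y|x(m))}{Q(Y)}\le\log\frac M{\sqrt n}\ \Big|\ m\Big]-\frac1{\sqrt n}.
\end{equation}

Fix $m$, and write $x=x(m)$, $u=u^{(m)}$ and $\pi=\pi_m$. Define
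\[
J=\sum_b\psi(u_b,\gamma_b)\big(e_b-n_cP(u_b,\gamma_b)\big),\qquad z=|J|/\sqrt n .
\]
By \eqref{eq:pp}, $z\lesssim\sqrt n$. Since $\partial_ug=-P$ is Lipschitz, there is a constant $K_1$ with
\[
\mu(u^{[j]},x)\le\mu(u,x)+jJ/\sqrt n+K_1j^2 .
\]
Choose $j$ with sign opposite to that of $J$ and with $|j|=\lfloor c_2z\rfloor$. Here the constant $c_2>0$ is small enough that $K_1c_2\le1/2$ and $u^{[j]}\in I^B$. Then
\[
\mu(u^{[j]},x)+\log(3\cdot2^{|j|})\le\mu(u,x)-\frac{|j|z}2+|j|+2\le\mu(u,x)-\frac{c_2z^2}4+K .
\]

Let $v=v(u)$ and $v'=v(u^{[j]},x)$. Both lie in $[cn,Kn]$. We have $v(u,x)=v+2J$ and $|v'-v(u,x)|\lesssim|j|\sqrt n$. Hence $|\sqrt{v'}-\sqrt v|\lesssim z$.

Put $y=\log(M\pi/\sqrt n)-\mu(u,x)$. Bound $Q$ from below by its $u^{[j]}$ component and apply Lemma \ref{lem:normal}. The $m$th probability in \eqref{eq:meta} is then at least
\[
\Phi\Big(\frac{y+c_2z^2/4}{\sqrt{v'}}\Big)-\frac K{\sqrt n}.
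\]
With $s=y/\sqrt v$, minimizing over $z$ gives
\[
\frac{y+c_2z^2/4}{\sqrt{v'}}\ge s+\frac{c_2z^2/4-K|s|z}{\sqrt{v'}}\ge s-\frac{Ks^2}{\sqrt n}.
\]
There are three cases.
\begin{itemize}
\item If $|s|\le n^{1/4}$, then $\Phi(s)-\Phi(s-Ks^2/\sqrt n)\lesssim s^2\phi(s/2)/\sqrt n\lesssim n^{-1/2}$.
\item If $s<-n^{1/4}$, then $\Phi(s)\lesssim n^{-1/2}$.
\item If $s>n^{1/4}$, then $\Phi\big((y+c_2z^2/4)/\sqrt{v'}\big)\ge\Phi(cs)\ge1-K/\sqrt n$.
\end{itemize}
In every case the $m$th probability is at least $\Phi(y/\sqrt v)-K/\sqrt n$. The lemma follows from \eqref{eq:fv}.
\end{proof}

\end{document}
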